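\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dl}{\underline D}
\newcommand{\Du}{\overline D}
\newcommand{\Cu}{\overline C}
\newcommand{\ru}{\overline r}

\title{Online Semi-infinite Linear Programming:\\ Short Proofs of the Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online linear programs with a very large or infinite number of constraints, whose dual variable is restricted to the cone generated by $q$ non-negative basis functions. Zong and Jiang (2026) bound the regret of dual first-order methods in this setting by $O(q\sqrt T)$ under stochastic input, by $O(q\sqrt T\log T)$ under random permutation, and by $O(q\log T+q/\varepsilon)$ under additional growth assumptions. We give short, self-contained proofs. Their main theorem follows from a single one-step inequality: its sum over time bounds the regret, and its maximum over time bounds the constraint violation. For random permutations we scale one offline solution and compute one variance. This needs no general-position argument, auxiliary linear program or concentration inequality, and it removes the logarithm. Both proofs concern their algorithms with their step sizes. For the logarithmic rate we replace their two-stage algorithm by projected subgradient descent with step size proportional to $1/t$, and prove $O(q\log T)$ regret under their assumptions.

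\medskip\noindent\textbf{Keywords:} Online Linear Programming, Semi-infinite Programming, Random Permutation, Logarithmic Regret
\end{abstract}

\section{Introduction}

This paper concerns the analysis of Online Semi-infinite Linear Programming (OSILP). Requests arrive over $T$ periods. Request $t$ offers a reward $r_t$, consumes resources $a_t$, and must be accepted or rejected at once. The resources may be indexed by a continuum, such as an uncertainty set, a region of space or a frequency band. A guarantee that grows with the number $m$ of constraints is then of no use.

\citet{ZJ}, henceforth ZJ, price the resources by a non-negative combination of $q$ non-negative basis functions and learn the $q$ weights online. They measure the \emph{regret} against the offline optimum and the \emph{constraint violation} as seen by the basis functions. They treat both independent requests and requests in random order, and their bounds depend on $q$ in place of $m$. Our aim is to prove these bounds with as little machinery as possible.

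\subsection{Main Results and Contributions}

ZJ present their Theorem~1, on gradient descent, as their main result. Their Theorems~2 and~3 extend it to mirror descent and to random order, and their Theorem~6 gives the logarithmic rate. We treat all four and use none of their lemmas.

\medskip\noindent
1. \textbf{One Inequality for the Main Theorem}: We write down the usual bound on the squared norm of the next dual iterate. Summing it gives regret $O(q\sqrt T)$. Taking its maximum over time makes the squares cancel, and bounds the violation of the projected constraints by $O(\sqrt T+q)$ on every input sequence (Theorem~\ref{thm:gd}). For mirror descent, the violation bound is the sum of the optimality conditions of the updates (Theorem~\ref{thm:md}).

\medskip\noindent
2. \textbf{Random Permutation by Scaling}: We compare each decision with a fixed offline solution, scaled down just enough to be feasible on average over the unseen requests. The price term then has the right sign and can be dropped, however large the prices are. The cost of scaling is the standard deviation of a sample mean. The resulting regret is $O(q\sqrt T)$ (Theorem~\ref{thm:rp}).

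\medskip\noindent
3. \textbf{Logarithmic Regret in One Stage}: Under the growth assumptions of ZJ, step sizes proportional to $1/t$ give regret $O(q\log T)$ while respecting the projected budgets (Theorem~\ref{thm:log}). The proof uses one summation by parts and one supermartingale. This establishes the guarantee of their Theorem~6 for a simpler policy with the same prior information. It is not a statement about their two-stage algorithm.

\medskip
Table~\ref{tab} compares the proofs. For Theorems~\ref{thm:gd} and~\ref{thm:md} the known regret argument is already short and we keep it, so the saving is in the violation bound. The larger savings are in Theorems~\ref{thm:rp} and~\ref{thm:log}. All four proofs also apply to concave rewards and convex costs (Section~\ref{sec:gen}).

\begin{table}[ht]
\centering\small
\caption{Ingredients needed beyond weak duality and the one-step descent inequality}\label{tab}
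\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{3.3cm}p{6.8cm}p{4.4cm}}
\toprule
Setting & \citet{ZJ} & This paper\\
\midrule
Gradient descent & two-case induction on the iterates & a maximum over time\\
Mirror descent & estimate of a depletion time & a telescoping sum\\
Random permutation & general position, a rounding lemma, scaled LPs, the Hoeffding--Bernstein inequality, a bound on optimal duals & a scaling and a variance\\
Logarithmic regret & two stages, restarts, level-set geometry, Azuma's inequality, a cited drift lemma & a summation by parts and a supermartingale\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Literature}

\paragraph{First-Order Methods for Online Linear Programming.}
The gradient method of ZJ is the algorithm of \citet{LSY} applied to $q$ aggregated constraints. The regret half of Theorem~\ref{thm:gd} is the argument of \citet{LSY}, and its mirror descent version is standard \citep{BT,BLM}. For the violation, \citet{LSY} bound the iterates by separating large and small norms. \citet{Neely}, in the analysis of drift-plus-penalty, instead introduces a Lagrange multiplier and solves a quadratic inequality. Our maximum argument is a shortcut through the first route. An iterate bound of the same order appears in \citet{Gao}, so the rate itself is not new.

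\paragraph{The Random Permutation Model.}
The proof of ZJ follows \citet{LSY}, whose bound also carries a logarithm. The closest argument to ours is that of \citet{AD}, from which we take the comparison with the offline solution on the unseen requests; see also \citet{GM}. \citet{AD} control the resulting error with a bounded dual domain and concentration bounds for sampling without replacement. Our comparison needs neither. Scaling a solution toward zero to restore feasibility is a familiar device for packing problems in random order; see, for example, \citet{KRTV}. We apply it to the comparator, conditionally on the past.

\paragraph{Logarithmic Regret.}
\citet{Gao} obtain $O(\log T)$ regret for a sharp dual problem by separating learning from decision-making, and the algorithm of ZJ has the same structure. To our knowledge, it has not been observed that plain $1/t$ step sizes suffice in this case. The step sizes and the summation by parts come from \citet{HAK}. Charging early depletion to a dual comparator comes from \citet{BLM}. The exponential drift argument is due to \citet{Hajek}, and \citet{HN} applied it to sharp dual functions with a constant step size. Under different, curvature-type assumptions, \citet{Lyu} obtains logarithmic regret in a single loop by feeding the remaining inventory into the gradient. \citet{LZ} obtain constant regret for finite-action allocation with a primal first-order policy.

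\section{Problem Formulation}

Given a horizon $T$ and a budget $b=Td$, the offline problem is
\begin{equation}\label{eq:lp}
R_T^*=\max\Big\{\sum_{t=1}^T r_tx_t:\ \sum_{t=1}^T a_tx_t\le Td,\ x\in[0,1]^T\Big\}.
\end{equation}
A policy chooses $x_t$ after seeing the first $t$ requests and earns $R_T=\sum_t r_tx_t$. We write $\F_t$ for the history through period $t$ and $\|\cdot\|$ for the Euclidean norm. Inequalities and positive parts of vectors are taken coordinatewise.

\begin{definition}
In the \emph{stochastic input model}, the requests $(r_t,a_t)$ are independent with a common unknown law. In the \emph{random permutation model}, they are $T$ fixed requests presented in uniformly random order.
\end{definition}

\subsection{Assumptions}

Let $\Phi\ge0$ have the basis functions $\phi_1,\dots,\phi_q$ as its columns, and put
\[
c_t=\Phi^\top a_t\in\mathbb R^q,\qquad \rho=\Phi^\top d\in\mathbb R^q.
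\]
For a continuum of constraints these products are integrals. We use only that $\Phi^\top$ is linear and preserves inequalities.

\begin{assumption}[Bounded Data]\label{as:data}
There are positive constants $\ru,\Cu,\Dl,\Du$ such that $r_t\le\ru$ and $\|c_t\|_\infty\le\Cu$ for all $t$, and $\Dl\le\rho_j\le\Du$ for all $j$.
\end{assumption}

Rewards and consumptions may be negative. Throughout,
\[
G=\sqrt q\,(\Cu+\Du),\qquad \kappa=\ru/\Dl.
\]

ZJ print the lower bound as $\Dl\le\|\rho\|_\infty$, but their proofs use it in every coordinate. That reading is necessary. If $\Phi=I_2$, $d=(1,0)$, $r_t=1$ and $a_t=(0,T^{-1/4})$, then their gradient method accepts every request and exceeds the second budget by $T^{3/4}$.

\subsection{Performance Measure}

The regret is $\Reg_T=\E[R_T^*-R_T]$, and our bounds on it are uniform over all inputs that satisfy the assumptions. The constraint violation is tested against functions $\Phi w$ with bounded non-negative weights:
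\[
v=\sup_{w\ge0,\ \|w\|\le\omega}\E\Big[\Big\langle\Phi w,\sum_t a_tx_t-b\Big\rangle^+\Big].
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:V}
v\le\omega\,\E V,\qquad\text{where}\quad V=\Big\|\Big(\sum_t c_tx_t-T\rho\Big)^+\Big\|.
\end{equation}
We bound $V$, which covers every radius $\omega$. The proofs of ZJ take $\omega=O(q)$ in their Theorem~1 and a constant $\omega$ in their Theorems~2 and~3. Their normalization $\|\Phi w\|\le\overline u$ is covered by $\omega=\overline u/\min_j\|\phi_j\|$, since $\|\Phi w\|^2\ge\sum_jw_j^2\|\phi_j\|^2$ for $w\ge0$.

The restriction $w\ge0$, which their proofs also impose, cannot be dropped. Take $\phi_1=(1,0)$, $\phi_2=d=(1,1)$, $r_t=1$ and $a_t=(0,2)$. The prices stay at zero, and the test function $\phi_2-\phi_1\ge0$ sees a violation of $T$.

\section{The Projected LP and Weak Duality}\label{sec:lp}

Applying $\Phi^\top$ to the constraints of \eqref{eq:lp} gives a relaxation:
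\begin{equation}\label{eq:proj}
R_T^*\le R_\Phi^*:=\max\Big\{\sum_t r_tx_t:\ \sum_t c_tx_t\le T\rho,\ x\in[0,1]^T\Big\}.
\end{equation}
We prove all regret bounds against the larger benchmark $R_\Phi^*$. For a price vector $w\ge0$, let
\begin{equation}\label{eq:ell}
\ell_t(w)=\max_{x\in[0,1]}\big\{r_tx+\ip{w}{\rho-c_tx}\big\}.
\end{equation}
This function is convex and $G$-Lipschitz, and the choice $x=0$ shows that
\begin{equation}\label{eq:low}
\ell_t(w)\ge\ip{w}{\rho}\ge\Dl\|w\|.
\end{equation}

A \emph{threshold policy} chooses $w_t\ge0$ from the first $t-1$ requests and sets $x_t=\mathbb I\{r_t>\ip{c_t}{w_t}\}$. This decision attains the maximum in \eqref{eq:ell}. Hence $g_t=\rho-c_tx_t$ is a subgradient of $\ell_t$ at $w_t$, and
\begin{equation}\label{eq:id}
\ell_t(w_t)=r_tx_t+\ip{g_t}{w_t},\qquad \|g_t\|\le G.
\end{equation}
Under stochastic input we write $f(w)=\E\,\ell_1(w)$.

\begin{lemma}[Weak duality]\label{lem:wd}
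Under the stochastic input model, $\E R_\Phi^*\le Tf(w)$ for every $w\ge0$. Consequently, every threshold policy satisfies $\Reg_T\le\E\sum_t\ip{g_t}{w_t}$.
\end{lemma}

\section{The Dual Gradient Algorithm}\label{sec:gd}

We start with Algorithm~1 of ZJ and their main theorem.

\begin{algorithm}[ht]
\caption{Dual gradient descent}\label{alg:gd}
\begin{algorithmic}[1]
\State Set $w_1=0$ and $\gamma=1/\sqrt T$.
\For{$t=1,\dots,T$}
\State Set $x_t=\mathbb I\{r_t>\ip{c_t}{w_t}\}$ and $g_t=\rho-c_tx_t$.
\State Set $w_{t+1}=(w_t-\gamma g_t)^+$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gd}
Under the stochastic input model and Assumption~\ref{as:data}, Algorithm~\ref{alg:gd} satisfies
\[
\Reg_T\le\frac{G^2}{2}\sqrt T=O(q\sqrt T)
\qquad\text{and}\qquad
V\le\kappa\sqrt T+\frac{2G^2}{\Dl}=O(\sqrt T+q).
\]
The second bound holds for every input sequence.
\end{theorem}

Even with $\omega=O(q)$, inequality \eqref{eq:V} gives $v=O(q\sqrt T+q^2)$. This implies the bound $O(q^2\sqrt T)$ of ZJ.

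\section{The Mirror Descent Algorithm}\label{sec:md}

\subsection{Stochastic Input Model}

For a potential $\psi$, let $D_\psi(u\|w)=\psi(u)-\psi(w)-\ip{\nabla\psi(w)}{u-w}$.

\begin{assumption}[Potential and Iterates]\label{as:md}
The potential $\psi(w)=\sum_j\psi_j(w_j)$ is differentiable and $\alpha$-strongly convex on $\mathbb R^q_{\ge0}$. The iterates of Algorithm~\ref{alg:md} satisfy $\|w_t\|_\infty\le\overline W$.
\end{assumption}

This is Assumption~2 of ZJ. One-sided differentiability at the boundary is implicit there, since the algorithm starts at $0$. We measure strong convexity in the Euclidean norm. A modulus $\alpha_0$ in a norm whose dual satisfies $\|g\|_*^2\le K\|g\|^2$ gives $\alpha=\alpha_0/K$, and $K$ is the factor that ZJ omit from their bounds. As they do, we treat $\alpha$ and
\[
L=\max_j\big(\psi_j'(\overline W)-\psi_j'(0)\big)
\]
as constants.

\begin{algorithm}[ht]
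\caption{Dual mirror descent}\label{alg:md}
\begin{algorithmic}[1]
\State Set $w_1=0$ and $\gamma=1/\sqrt T$.
\For{$t=1,\dots,T$}
\State Set $x_t=\mathbb I\{r_t>\ip{c_t}{w_t}\}$ and $g_t=\rho-c_tx_t$.
\State Set $w_{t+1}=\arg\min_{w\ge0}\{\gamma\ip{g_t}{w}+D_\psi(w\|w_t)\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:md}
Under Assumptions~\ref{as:data} and~\ref{as:md}, on every input sequence, Algorithm~\ref{alg:md} satisfies
\[
\sum_t\ip{g_t}{w_t}\le\frac{G^2}{2\alpha}\sqrt T
\qquad\text{and}\qquad V\le L\sqrt{qT}.
\]
The first bound uses neither separability nor $\overline W$.
\end{lemma}

Lemmas~\ref{lem:wd} and~\ref{lem:md} together give Theorem~2 of ZJ.

\begin{theorem}\label{thm:md}
Under the stochastic input model and Assumptions~\ref{as:data} and~\ref{as:md}, Algorithm~\ref{alg:md} satisfies
\[
\Reg_T\le\frac{G^2}{2\alpha}\sqrt T=O(q\sqrt T)
\qquad\text{and}\qquad v\le\omega L\sqrt{qT}.
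\]
\end{theorem}

\subsection{Random Permutation Model}

Lemma~\ref{lem:md} does not depend on the input model, so only Lemma~\ref{lem:wd} needs a replacement. The following statement allows ties and puts no bound on the prices.

\begin{proposition}\label{prop:rp}
Under the random permutation model and Assumption~\ref{as:data}, every threshold policy satisfies
\[
\Reg_T\le\E\sum_t\ip{g_t}{w_t}+2\kappa\Cu\sqrt{qT}.
\]
\end{proposition}

Combining it with Lemma~\ref{lem:md} gives Theorem~3 of ZJ without the logarithm.

\begin{theorem}\label{thm:rp}
Under the random permutation model and Assumptions~\ref{as:data} and~\ref{as:md}, Algorithm~\ref{alg:md} satisfies
\[
\Reg_T\le\frac{G^2}{2\alpha}\sqrt T+2\kappa\Cu\sqrt{qT}=O(q\sqrt T)
\qquad\text{and}\qquad v\le\omega L\sqrt{qT}.
\]
\end{theorem}

Algorithm~\ref{alg:gd} is the case $\psi(w)=\|w\|^2/2$. Under Assumption~\ref{as:data} alone, it satisfies this regret bound with $\alpha=1$ and the violation bound of Theorem~\ref{thm:gd}.

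\section{Achieving $\log T$ Regret in One Stage}\label{sec:log}

We return to stochastic input and add a growth condition.

\begin{assumption}[Sharp Minimum]\label{as:sharp}
There are $w^*\ge0$ and $\lambda>0$ such that $f(w)-f(w^*)\ge\lambda\|w-w^*\|$ for all $w\ge0$.
\end{assumption}

The hypotheses of Theorem~6 of ZJ imply this, with the same $\lambda$. Their Assumption~3, a general position gap of size $\varepsilon$, includes uniqueness of the minimizer $w^*$. Their Assumption~4 then reads $f(w)-f(w^*)\ge\lambda\|w-w^*\|^{1/\theta}$ on the whole orthant, for some $\theta\in(0,1]$. Since $f$ is Lipschitz, letting $\|w\|\to\infty$ forces $\theta=1$, which is also the value used in their proof.

Let $\Pi_\K$ be the Euclidean projection onto $\K=\{w\ge0:\|w\|\le\kappa\}$. Algorithm~\ref{alg:log} uses $\kappa$ and $\lambda$, as does the two-stage algorithm of ZJ.

\begin{algorithm}[ht]
\caption{Dual gradient descent with decreasing steps}\label{alg:log}
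\begin{algorithmic}[1]
\State Set $w_1=0$ and $\mu=\lambda/(8\kappa)$.
\For{$t=1,\dots,T$}
\State Set $\tilde x_t=\mathbb I\{r_t>\ip{c_t}{w_t}\}$ and $g_t=\rho-c_t\tilde x_t$.
\State Set $x_t=\tilde x_t$ if $\sum_{s\le n}c_s\tilde x_s\le T\rho$ for all $n\le t$, and $x_t=0$ otherwise.
\State Set $w_{t+1}=\Pi_\K\big(w_t-g_t/(\mu t)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:log}
Under the stochastic input model and Assumptions~\ref{as:data} and~\ref{as:sharp}, Algorithm~\ref{alg:log} has $V=0$ on every sample path, and
\[
\Reg_T\le\ru+\frac{16\kappa G^2}{\lambda}(1+\log T)=O(q\log T).
\]
\end{theorem}

As in ZJ, the $O(\cdot)$ treats $\lambda$ as a constant. Their bound on the expected regret holds when their first stage succeeds, which they require with probability $1-\delta$. Theorem~\ref{thm:log} has no failure event and no term in $\varepsilon$.

We make no claim about their two-stage algorithm as printed. Its first stage updates an auxiliary sequence with subgradients taken at the decision sequence, whereas its analysis uses subgradients taken at the auxiliary sequence.

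\section{Extension to Concave Rewards and Convex Costs}\label{sec:gen}

Now let decisions lie in a compact convex set $\mathcal X$ containing $0$. A request consists of a concave reward $r_t(\cdot)$ with $|r_t|\le\overline F$ and a coordinatewise convex cost $a_t(\cdot)$ with $a_t(0)=0$. Put $c_t(x)=\Phi^\top a_t(x)$, and assume $\|c_t(x)\|_\infty\le\Cu$ and $\Dl\le\rho_j\le\Du$.

In each algorithm, replace the threshold decision by a maximizer $x$ of $r_t(x)-\ip{w_t}{c_t(x)}$ over $\mathcal X$, and use $g_t=\rho-c_t(x)$. As in ZJ, maxima are taken to be attained, with measurable maximizers.

\begin{theorem}\label{thm:gen}
In this setting, Theorems~\ref{thm:gd}--\ref{thm:log} hold with $\ru=2\overline F$.
\end{theorem}

This contains Theorem~7 of ZJ, and gives the rate of their Theorem~8 for the one-stage policy.

\section{Conclusion}

The square-root guarantees for OSILP follow from weak duality and a one-step descent inequality, with one scaling argument added for random order. The logarithmic guarantee needs only a decreasing step size and a projection. As in ZJ, all feasibility statements concern the $q$ projected constraints. Feasibility for each original constraint would require a further assumption on how well the basis approximates the dual cone.

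\appendix

\section{Auxiliary Result}

The following standard inequality is used only for the logarithmic bound.

\begin{lemma}[\citealp{Hoeffding}]\label{lem:hoef}
If $|\xi|\le G$, then for every $\sigma$-field $\F$ and every $\eta\in\mathbb R$,
\[
\E[e^{-\eta\xi}\mid\F]\le\exp\big(-\eta\,\E[\xi\mid\F]+\eta^2G^2/2\big).
\]
\end{lemma}

\section{Proofs for Sections~\ref{sec:lp} and~\ref{sec:gd}}

\subsection{Proof of Lemma~\ref{lem:wd}}

Substituting an optimal solution of \eqref{eq:proj} into \eqref{eq:ell} and summing gives $R_\Phi^*\le\sum_t\ell_t(w)$ for each fixed $w\ge0$. Hence $\E R_\Phi^*\le Tf(w)$. Since request $t$ is independent of $w_t$, we get $\E\,\ell_t(w_t)=\E f(w_t)\ge\E R_\Phi^*/T$. Sum over $t$ and use \eqref{eq:id}. \qed

\subsection{Proof of Theorem~\ref{thm:gd}}

Taking a positive part does not increase the norm, so
\begin{equation}\label{eq:step}
\|w_{t+1}\|^2\le\|w_t\|^2-2\gamma\ip{g_t}{w_t}+\gamma^2G^2.
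\end{equation}

\emph{Sum over $t$.} Since $w_1=0$, we get $\sum_t\ip{g_t}{w_t}\le\gamma TG^2/2$. Lemma~\ref{lem:wd} gives the regret bound.

\emph{Maximize over $t$.} Let $M=\max_{t\le T+1}\|w_t\|$, and suppose $M\ge2\gamma\Dl$. By \eqref{eq:low} and \eqref{eq:id}, $\ip{g_t}{w_t}\ge\Dl\|w_t\|-\ru$. So \eqref{eq:step} gives
\[
M^2\le\max_{t\le T}\|w_t\|\big(\|w_t\|-2\gamma\Dl\big)+2\gamma\ru+\gamma^2G^2
\le M(M-2\gamma\Dl)+2\gamma\ru+\gamma^2G^2.
\]
The squares cancel and leave $M\le\kappa+\gamma G^2/(2\Dl)$. As $\Dl\le G$, the bound $M\le\kappa+2\gamma G^2/\Dl$ holds whether or not $M\ge2\gamma\Dl$. Finally, summing $-\gamma g_t\le w_{t+1}-w_t$ gives $V\le\|w_{T+1}\|/\gamma\le M/\gamma$. \qed

\section{Proofs for Section~\ref{sec:md}}

\subsection{Proof of Lemma~\ref{lem:md}}

The optimality conditions of the update are
\[
\nu_t:=\gamma g_t+\nabla\psi(w_{t+1})-\nabla\psi(w_t)\ge0,\qquad \ip{\nu_t}{w_{t+1}}=0.
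\]
Summing the first condition gives $-\gamma\sum_tg_t\le\nabla\psi(w_{T+1})-\nabla\psi(0)$. Each coordinate of the right side is at most $L$, so $V\le L\sqrt q/\gamma=L\sqrt{qT}$.

By the definition of $D_\psi$, the second condition reads
\[
\gamma\ip{g_t}{w_{t+1}}=D_\psi(0\|w_t)-D_\psi(0\|w_{t+1})-D_\psi(w_{t+1}\|w_t).
\]
By Young's inequality and strong convexity,
\[
\gamma\ip{g_t}{w_t-w_{t+1}}\le\frac{\gamma^2G^2}{2\alpha}+\frac\alpha2\|w_t-w_{t+1}\|^2\le\frac{\gamma^2G^2}{2\alpha}+D_\psi(w_{t+1}\|w_t).
\]
Add the two displays and sum over $t$. Since $D_\psi(0\|w_1)=0$ and $D_\psi\ge0$, we obtain $\sum_t\ip{g_t}{w_t}\le\gamma TG^2/(2\alpha)$. \qed

\subsection{Proof of Proposition~\ref{prop:rp}}

Label the requests and fix an optimal solution of \eqref{eq:proj} before they are permuted. Let $x_t^*$ be its value on the request that arrives at time $t$, and let $\F_t$ record the first $t$ labels. Put
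\[
p_t=\E[r_tx_t^*\mid\F_{t-1}],\qquad
\bar c_t=\E[c_tx_t^*\mid\F_{t-1}]=\frac1{T-t+1}\sum_{k\ge t}c_kx_k^*,\qquad
s_t=\|\bar c_t-\bar c_1\|.
\]
Then $p_t\le\ru$ and $\E p_t=R_\Phi^*/T$. The vector $\bar c_1$ is deterministic, and $\bar c_1\le\rho$ by feasibility.

\emph{Scaling.} Since $\rho_j\ge\Dl$, we have $\bar c_t\le(1+s_t/\Dl)\rho$. The $\F_{t-1}$-measurable factor $\theta_t=1/(1+s_t/\Dl)$ therefore satisfies $\theta_t\bar c_t\le\rho$ and $0\le1-\theta_t\le s_t/\Dl$. Taking $x=\theta_tx_t^*$ in \eqref{eq:ell} gives
\begin{equation}\label{eq:scale}
\E[\ell_t(w_t)\mid\F_{t-1}]\ \ge\ \theta_tp_t+\ip{w_t}{\rho-\theta_t\bar c_t}\ \ge\ \theta_tp_t\ \ge\ p_t-\kappa s_t.
\end{equation}

\emph{Variance.} The centered vectors $h_k=c_kx_k^*-\bar c_1$ satisfy $\E\|h_k\|^2\le q\Cu^2$. They are exchangeable and sum to zero, so $(T-1)\E\ip{h_k}{h_l}=-\E\|h_k\|^2\le0$ for $k\ne l$. Hence $\E s_t^2\le q\Cu^2/(T-t+1)$, and
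\[
\sum_t\E s_t\le\Cu\sqrt q\,\sum_{n=1}^Tn^{-1/2}\le2\Cu\sqrt{qT}.
\]
Take expectations in \eqref{eq:scale}, sum over $t$, and use \eqref{eq:id}. \qed

\section{Proof for Section~\ref{sec:log}}

\subsection{Proof of Theorem~\ref{thm:log}}

The algorithm stops accepting just before a projected budget would first be exceeded, so $V=0$. Let $\tau$ be the first $t$ with $\sum_{s\le t}c_s\tilde x_s\not\le T\rho$, and let $\tau=T$ if there is none. This is a stopping time. Write
\[
f^*=f(w^*),\qquad \delta_t=\|w_t-w^*\|,\qquad y_t=\mu t\delta_t,\qquad B=\frac{G^2(1+\log T)}{\mu}.
\]
We must show that $\Reg_T\le\ru+2B$.

By \eqref{eq:low}, $\Dl\|w^*\|\le f^*\le f(0)\le\ru$. Thus $w^*\in\K$, and so $\mu\delta_t\le2\kappa\mu=\lambda/4$. Also $\lambda\le G$, because $f$ is $G$-Lipschitz. Relation \eqref{eq:id} holds with $\tilde x_t$ in place of $x_t$, and the subgradient inequality gives
\begin{equation}\label{eq:drift}
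\E[\ip{g_t}{w_t-w^*}\mid\F_{t-1}]\ge f(w_t)-f^*\ge\lambda\delta_t.
\end{equation}

\paragraph{Step 1: reduction to a dual comparator.}
We have $R_T\ge\sum_{t\le\tau}r_t\tilde x_t-\ru$, and $\E R_\Phi^*\le Tf^*$ by Lemma~\ref{lem:wd}. Since $\{\tau\ge t\}\in\F_{t-1}$, we also have $\E\sum_{t\le\tau}\ell_t(w_t)\ge f^*\E\tau$. With \eqref{eq:id} and $f^*\le\ru$, these give
\[
\Reg_T\le\ru+\E\Big[\ru(T-\tau)+\sum_{t\le\tau}\ip{g_t}{w_t}\Big].
\]
If some budget $j$ is exceeded at time $\tau$, let $u$ be $\kappa$ times the $j$th unit vector. Then $-\sum_{t\le\tau}\ip{g_t}{u}\ge\kappa\rho_j(T-\tau)\ge\ru(T-\tau)$. Otherwise $\tau=T$, and we let $u=0$. In both cases $u\in\K$, and
\begin{equation}\label{eq:red}
\Reg_T\le\ru+\E\sum_{t\le\tau}\ip{g_t}{w_t-u}.
\end{equation}

\paragraph{Step 2: summation by parts.}
For any $u\in\K$, put $F_t=\|w_t-u\|^2-\|w^*-u\|^2$. The projection is nonexpansive, so $2\ip{g_t}{w_t-u}\le\mu t(F_t-F_{t+1})+G^2/(\mu t)$. Hence, on every sample path and for every $n\le T$,
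\begin{equation}\label{eq:abel}
2\sum_{t\le n}\ip{g_t}{w_t-u}\le\mu\sum_{t\le n}F_t-\mu nF_{n+1}+B.
\end{equation}

First take $u=w^*$ and $n=T$, so that $0\le\mu F_t=\mu\delta_t^2\le\lambda\delta_t/4$. With $S=\E\sum_{t\le T}\delta_t$, inequalities \eqref{eq:drift} and \eqref{eq:abel} give $2\lambda S\le\lambda S/4+B$. In particular, $\lambda S\le B$.

Next take $n=\tau$ and the vector $u$ of Step~1. Factoring the difference of squares gives $|F_t|\le4\kappa\delta_t$. So \eqref{eq:red} and \eqref{eq:abel} yield
\begin{equation}\label{eq:almost}
\Reg_T\le\ru+2\kappa\mu S+2\kappa\,\E y_{\tau+1}+\frac B2
\le\ru+\frac{3B}4+2\kappa\,\E y_{\tau+1}.
\end{equation}

\paragraph{Step 3: the last iterate.}
Let $z_t=\mu t(w_t-w^*)$, so that $\|z_t\|=y_t$, and let $\eta=\lambda/G^2$. By nonexpansiveness,
\[
y_{t+1}=\mu t\delta_{t+1}+\mu\delta_{t+1}\le\|z_t-g_t\|+\lambda/4.
\]
If $\eta y_t<2$, this gives $\eta y_{t+1}\le2+\eta G+\eta\lambda/4\le4$. If $\eta y_t\ge2$, put $\xi_t=\ip{g_t}{z_t}/y_t$. Then
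\[
y_{t+1}\le\frac{\|z_t-g_t\|^2+y_t^2}{2y_t}+\frac\lambda4
\le y_t-\xi_t+\frac{G^2}{2y_t}+\frac\lambda4
\le y_t-\xi_t+\frac\lambda2.
\]
Here $|\xi_t|\le G$, and $\E[\xi_t\mid\F_{t-1}]\ge\lambda$ by \eqref{eq:drift}. In this case Lemma~\ref{lem:hoef} gives
\[
\E[e^{\eta y_{t+1}}\mid\F_{t-1}]\le\exp\big(\eta y_t-\eta\lambda/2+\eta^2G^2/2\big)=e^{\eta y_t}.
\]
The two cases show that $e^{\eta y_{t+1}}-e^4t$, for $0\le t\le T$, is a supermartingale with respect to $(\F_t)$. Since $\eta y_1\le\eta\lambda/4\le4$, optional stopping gives $\E e^{\eta y_{\tau+1}}\le e^4(T+1)$. By Jensen's inequality,
\[
2\kappa\,\E y_{\tau+1}\le\frac{2\kappa G^2}{\lambda}\big(4+\log(T+1)\big)\le\frac{10\kappa G^2}{\lambda}(1+\log T)=\frac{5B}4.
\]
Substituting this into \eqref{eq:almost} gives $\Reg_T\le\ru+2B$. \qed

\section{Proof for Section~\ref{sec:gen}}

\subsection{Proof of Theorem~\ref{thm:gen}}

Subtracting $r_t(0)$ from $r_t(\cdot)$ changes neither the decisions nor the regret. So we may assume $r_t(0)=0$ and $r_t\le\ru=2\overline F$. Define
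\[
\ell_t(w)=\max_{x\in\mathcal X}\{r_t(x)+\ip{w}{\rho-c_t(x)}\},
\]
and read $r_tx$ and $c_tx$ as $r_t(x)$ and $c_t(x)$ throughout. Then \eqref{eq:proj}--\eqref{eq:id} remain valid, and $\ell_t$ is convex and $G$-Lipschitz with subgradient $g_t$ at $w_t$.

The only step above that used linearity in $x$ is the first inequality of \eqref{eq:scale}. For $\theta\in[0,1]$ and $x\in\mathcal X$ we have $\theta x\in\mathcal X$. Concavity gives $r_t(\theta x)\ge\theta r_t(x)$, and convexity together with $\Phi\ge0$ gives $c_t(\theta x)\le\theta c_t(x)$. Since $w_t\ge0$, that inequality still holds. \qed

\end{document}
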